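# Bi-Level Online Provisioning and Scheduling with Mismatched Losses and Exponentially Many Budget Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bi-level framework of Liu, Koksal and Shi, an operator provisions a budget, and a scheduler solves a constrained Markov decision process (CMDP) and reports the multiplier of that budget. We ask how many values this signal can take, and whether it is still worth following when the two levels measure loss differently. With $S$ states, $A$ actions and $T$ slots, the maximum number of multipliers is exactly $(S(A-1)+1)^T$ whenever $S$ is even or $A=2$. The queue studied in that framework has only linearly many, but allocating resource blocks in pairs can make the number exponential, even with a one-packet buffer. If the operator's stage loss exceeds the scheduler's by at most $\epsilon$, following the multiplier loses at most $\epsilon T$ per episode in the long run. We prove that improving this by any constant factor is NP-hard on the same queue. Finally, random perturbations of size $\sigma$ in the scheduler's loss leave $O(\sigma^{-1/2})$ multipliers in expectation, up to polynomial factors, and the exponent $1/2$ is optimal.

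## I. Introduction

A network slice is managed on two time scales. An operator reserves resources for an episode, and a scheduler spends them slot by slot. Liu, Koksal and Shi [1] connect the levels through the least loss $L^*(b)$ attainable with budget $b$. The scheduler reports the negative slope of this curve, which is the dual multiplier of its budget constraint, and the operator takes a gradient step.

This design uses the fact that both levels minimize the same loss. In practice, a tenant may schedule against deadlines while the operator is judged on backlog. Even the scheduler of [1] minimizes a loss shifted by an exploration bonus. Under such a mismatch, the operator's problem remains convex on each linear piece of $L^*$, but need not be convex across pieces. We therefore ask: *how many multipliers can one budget have, and can an efficient operator do better than follow them?*

With deterministic transitions, the first question concerns parametric shortest paths, where the worst case on $n$ nodes is $n^{\Theta(\log n)}$ [3], [4]. The best lower bound we know to have been stated for two-objective MDPs is also $n^{\Omega(\log n)}$ [5]. General parametric linear programs (LPs) can have exponentially many pieces [6], and so can projections of the Klee–Minty cube [7]. Our queue example contains such a cube. Our exact count uses the iterated zigzag construction known from neural networks [8], [9].

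For the second question, incentive design in MDPs is NP-hard when the leader chooses many separate rewards [10], [11]. The closest result is that of Sugishita and Carvalho [12], who prove NP-completeness for general bi-level LPs with one upper-level variable. Our lower level is a two-state CMDP with one budget constraint, and we determine the exact approximation threshold. The use of folds to encode PARTITION goes back to ruler folding [13].

Smoothed bounds are known for bicriteria integer programs [14]. A $\sigma^{-1/2}$ bound is known for the simplex method when the whole constraint matrix is perturbed [15]. Neither covers a CMDP in which only the losses are random.

Two difficulties arise. *(i) A two-state chain carries little information.* Backward induction passes a single value difference between slots, and a gap reduction must fit through that number. *(ii) The geometry is arbitrary.* A smoothed bound must hold for all transition kernels, however badly conditioned. Our contributions are as follows.

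- We determine the maximum number of multipliers (Theorem 1). In the queue of [1], removing one action can change the count from linear to exponential (Theorem 2).
- We show that, under mismatch, dual feedback has the best worst-case guarantee of any polynomial-time rule, including the leading constant, unless NP = RP (Theorem 3). With three states, this holds even when all model entries are multiples of $1/30$ (Theorem 4).
- We prove a smoothed bound with the optimal exponent (Theorem 5). On perturbed instances, polynomially many LPs in expectation suffice for $\tilde O(\sqrt K)$ regret over $K$ episodes.

*Notations:* We write $[x]^+=\max\{x,0\}$, and $\mathbf u$ is the uniform distribution on states. A *kink* of a piecewise linear function is a point where its slope changes.

## II. Problem Formulation

### A. Upper-Level Budget Provisioning

In episode $k=1,\dots,K$, the operator picks $b_k\in\mathcal B=[B_0,T]$, where $B_0<T$. It pays $f_k(b_k)+\alpha(b_k-b_{k-1})^2$, with $b_0=0$. The functions $f_k$ are fixed in advance, and each is revealed after its episode. They are differentiable and $\theta$-strongly convex, with $|f_k'|\le F$.

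### B. Lower-Level Scheduling

An episode is an MDP with $S\ge2$ states, $A\ge2$ actions, horizon $T$, initial distribution $\nu$ and kernels $P_t$. The loss $l_t(s,a)$ and consumption $d_t(s,a)$ lie in $[0,1]$. For a possibly randomized policy $\pi$, put $V_r(\pi)=\mathbb E_\pi\sum_t r_t(s_t,a_t)$ and

$$L^*(b)=\min\{V_l(\pi):V_d(\pi)\le b\}.$$

A minimizer is a *best response* to $b$, and can be found by an occupancy-measure LP [2]. Let $b_{\min}=\min_\pi V_d(\pi)$, and assume a positive slack $\gamma=B_0-b_{\min}$. Both levels know the model, so none of our lower bounds comes from estimation.

### C. Cross-Level Coupling

The curve $L^*$ is convex, nonincreasing and piecewise linear. A *multiplier* at $b$ is a number $\lambda$ with $-\lambda\in\partial L^*(b)$. Let $N$ be the number of linear pieces of $L^*$ on $\mathcal B$. Equivalently, $N$ is the number of values the multiplier takes away from kinks.

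The operator's stage loss is $l_t+\epsilon e_t$, where $e_t(s,a)\in[0,1]$ and $\epsilon\in[0,1]$. Its loss at budget $b$ is

$$H(b)=\min\{V_l(\pi)+\epsilon V_e(\pi):\pi\text{ is a best response to }b\}.$$

This definition breaks ties in the operator's favor. Our hardness gap holds under every tie-breaking rule. Setting $\epsilon=0$ gives the objective of [1].

### D. Performance Metric

For a weight $\beta>0$, define

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[f_k(b_k)+\alpha(b_k-b_{k-1})^2+\beta H(b_k)\big]-\min_{b\in\mathcal B}\sum_{k=1}^K\big[f_k(b)+\beta H(b)\big].$$

## III. Motivating Example

Consider the queue used in [1],

$$s_{t+1}=\min\{S_{\max},[s_t-a_t+\xi_t]^+\},$$

where $a_t$ is the number of resource blocks allocated. The arrivals $\xi_t$ are independent, and their laws may depend on $t$. The loss is a nondecreasing function $h_t(s)$ of the backlog.

*a) Unit allocation.* The actions are $0,\dots,A-1$, and consumption is a convex function $c_t(a)$. The Poisson experiment of [1] has this form, with actions $\{0,1,2\}$.

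*b) Paired allocation.* The actions are $0$ (*idle*) and $2$ (*serve*), and consumption is $c_ta/2$. A *paired queue* is such a model with $S_{\max}=1$ and loss $h_ts$.

*c) More budget can increase backlog.* Take a paired queue with $T=3$, $s_1=1$, fair Bernoulli arrivals, $(c_t)=(\frac14,1,0)$ and $(h_t)=(0,0,1)$. The vertices of $L^*$ are as follows.

| Budget | Best response | $L^*(b)$ | $\Pr(s_2=1)$ |
|---|---|---|---|
| $0$ | never serve | $1$ | $1$ |
| $1/4$ | serve in slot 1 | $1/2$ | $0$ |
| $1$ | serve in slot 2 | $0$ | $1$ |

Once the scheduler can afford the later slot, it gives up the earlier one. Our queue constructions iterate this reversal.

## IV. Bi-Level Algorithm Design

### A. Following the Multiplier

**Algorithm 1** is the update of [1] with exact multipliers. Start from $b_1=B_0$. On receiving a multiplier $\lambda_k$ at $b_k$, set

$$b_{k+1}=\Pi_{\mathcal B}\Big(b_k-\frac{f_k'(b_k)-\beta\lambda_k}{\theta k}\Big),$$

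where $\Pi_{\mathcal B}$ is projection onto $\mathcal B$. This rule never looks at $e$.

### B. Enumerating the Multipliers

**Algorithm 2** takes $e$ into account.

1. List the $N$ pieces of $L^*$ from left to right.
2. Split $\mathcal B$ into $K$ equal closed cells. Minimize $H$ on each cell, using one LP for each piece that overlaps it.
3. Run the Shrinking Dartboard algorithm [18] on these $K$ minimizers, with losses $f_k+\beta H$.

**Proposition 1.** *Let $K\ge2$ and $G=F+\beta T/\gamma$. Algorithm 1 satisfies*

$$\mathrm{Reg}(K)\le\beta\epsilon TK+\frac{G^2}{2\theta}(1+\ln K)+\alpha\Big(T^2+\frac{2G^2}{\theta^2}\Big).$$

*Algorithm 2 solves at most $4N+K$ LPs and has expected regret $O\big((FT+\beta T+\alpha T^2)\sqrt{K\log K}\big)$.*

Sublinear regret is therefore always possible, and $N$ controls the work needed to obtain it this way. Appendix A gives the proof.

## V. Multiplier Counts and Regret Analysis

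### A. Worst-Case Number of Multipliers

**Theorem 1 (Exact maximum).** *Every instance has $N\le(S(A-1)+1)^T$. If $S$ is even or $A=2$, then for every $T$ some instance attains equality.*

Two states and two actions already give $3^T$ multipliers. In the remaining cases, leaving one state unused gives $((S-1)(A-1)+1)^T$. Appendix B gives the complete proof.

*Proof sketch.* One Bellman step adds at most $S(A-1)$ kinks to each linear piece. To attain this, we make a signed average of the state values a zigzag function of the same average one slot later.

**Theorem 2 (Queue dichotomy).**

*(a) Under unit allocation, $N\le S(A-1)T+1$.*

*(b) For every $T\ge3$, some paired queue with i.i.d. fair Bernoulli arrivals has $N>2^{T-1}$.*

Restoring the action $a=1$ to the queue in (b) reduces its count to at most $4T+1$. By (a), Algorithm 2 runs in polynomial time on unit-allocation queues, whatever the operator's loss. Appendix C gives the complete proof.

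*Proof sketch.* Under unit allocation, the optimal allocation in each state and slot is monotone in the multiplier, by a lattice argument in the style of [16]. Under paired allocation, each slot folds the value of an empty buffer about the price of service.

### B. Optimality of Dual Feedback

**Theorem 3 (Approximation threshold).** *Fix rationals $\epsilon\in(0,1]$, $\eta\in(0,1)$ and $\alpha\ge0$. Consider paired queues with rational data, $e_t(s,a)=s$, $f_k(b)=b^2$, $\beta=1$ and $\gamma=\frac12$.*

*(a) It is NP-hard to distinguish between*

$$\min_{b\in\mathcal B}\{b^2+H(b)\}\le\tfrac\eta4\epsilon T\qquad\text{and}\qquad\min_{b\in\mathcal B}\{b^2+H(b)\}\ge(1-\tfrac\eta4)\epsilon T.$$

*(b) Let $\ell$ denote the input length. Suppose a randomized algorithm runs in time polynomial in $\ell$ and $K$, and guarantees*

$$\mathbb E\,\mathrm{Reg}(K)\le(1-\eta)\epsilon TK+\mathrm{poly}(\ell)K^{1-c}$$

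*for some fixed $c>0$ and all $K$. Then NP = RP.*

On these instances, Algorithm 1 has regret at most $\epsilon TK+O(T^2\log K)$. Thus an efficient operator who knows the entire model cannot improve the leading worst-case term of a rule that ignores the mismatch. Appendix D gives the complete proof.

*Proof sketch.* A block of slots keeps the buffer almost always empty when $1/\lambda$ is near a prescribed set of $2^n$ signed sums, and almost always full otherwise. From a PARTITION instance we build many such sets. They have a common point if a partition exists, and are pairwise disjoint otherwise.

The preceding constructions use exponentially small, time-varying numbers. A third state removes the need for small numbers.

**Theorem 4 (Bounded data).** *Let $S=3$ and $A=2$.*

*(a) One fixed time-homogeneous CMDP has $N\ge2^T$ at every horizon $T$, for a suitable $B_0$.*

*(b) Both conclusions of Theorem 3 hold for three-state instances with $f_k(b)=b^2$, $\beta=1$ and $\gamma\ge\frac14$ in which $B_0$ and all entries of $\nu,P,l,d,e$ are multiples of $1/30$.*

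In particular, the problem is strongly NP-hard. The extra state stores a shrinking unit of scale, so the dynamics generate the required precision. Appendix E gives the proof.

### C. Smoothed Number of Multipliers

**Theorem 5 (Square-root law).** *Let $q=1+\lceil\log_2(T/\gamma)\rceil$.*

*(a) Fix any $\nu$, $P$ and $d$. If the entries $l_t(s,a)\in[0,1]$ are independent with densities at most $1/\sigma$, then*

$$\mathbb E N\le1+SAT\Big(\frac q2+\sqrt{\frac{2qT}{\sigma}}\Big).$$

*(b) For each $0<\sigma<1/192$, there is a paired queue with $T\le\log_4(1/\sigma)$ and $\gamma=4^{-T}$ such that every entrywise perturbation of its loss by at most $\sigma$ has $N\ge1/(7\sqrt\sigma)-2$.*

For the instances in (b), the bound in (a) is $O(\sigma^{-1/2}\log^2(1/\sigma))$, so the exponent is exact. With noise of inverse-polynomial size, Algorithm 2 solves polynomially many LPs in expectation. Appendix F gives the complete proof.

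*Proof sketch.* A kink requires a tie between actions. A tie occurs when a difference of two concave functions hits a random level. Their total curvature is bounded, so the square roots of the oscillations of their difference have a bounded sum. This is in the spirit of quantitative Sard theorems [19].

## VI. Conclusion and Future Work

A single budget can have exponentially many multipliers, even for a one-packet queue. This does no harm when the levels share a loss. When they do not, following the multiplier is optimal in the worst case among efficient rules, unless NP = RP. Unit allocation and random perturbation each make sublinear regret efficiently attainable.

Three questions remain. Theorem 1 leaves a gap for odd $S$ with $A\ge3$. Theorem 5 is shown to be tight only in $\sigma$. We also do not know whether a fully time-homogeneous queue with paired allocation can have exponentially many multipliers.

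## Appendix A: Auxiliary Lemma and Proof of Proposition 1

For $\lambda\ge0$, set $U_{T+1}=0$ and

$$Q_t(s,a;\lambda)=l_t(s,a)+\lambda d_t(s,a)+\langle P_t(\cdot|s,a),U_{t+1}(\cdot;\lambda)\rangle,\qquad U_t(s;\lambda)=\min_aQ_t(s,a;\lambda).$$

Let $\psi(\lambda)=\langle\nu,U_1(\cdot;\lambda)\rangle$. Each of these functions is a minimum of finitely many lines in $\lambda$, indexed by deterministic policies. A policy is *$\lambda$-greedy* if it almost surely takes actions minimizing $Q_t$. Kinks are counted in $(0,\infty)$.

**Lemma 1.**

1. *Every multiplier $\lambda$ at $b\in\mathcal B$ satisfies $0\le\lambda\le T/(b-b_{\min})$, and every best response to $b$ is $\lambda$-greedy.*
2. *If $\pi$ is $\lambda$-greedy, so is every best response to the budget $V_d(\pi)$.*
3. *$N-1$ is at most the number of kinks of $\psi$ in $(0,T/\gamma)$. It equals the total number of kinks of $\psi$ if $B_0$ lies below the first kink of $L^*$ and every policy has $V_d<T$.*
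4. *If $\nu$ has full support, every kink of a linear combination of the functions $U_1(s;\cdot)$ is a kink of $\psi$.*

*Proof.* Telescoping gives

$$V_l(\pi)+\lambda V_d(\pi)-\psi(\lambda)=\mathbb E_\pi\sum_t\big[Q_t(s_t,a_t;\lambda)-U_t(s_t;\lambda)\big].$$

Hence the greedy policies are exactly the minimizers of $V_l+\lambda V_d$, and $\psi(\lambda)=\min_{b\ge b_{\min}}\{L^*(b)+\lambda b\}$.

For part 1, a best response has $V_l+\lambda V_d\le L^*(b)+\lambda b=\psi(\lambda)$. Also, $\lambda(b-b_{\min})\le L^*(b_{\min})-L^*(b)\le T$.

For part 2, a best response is no worse than $\pi$ in either $V_l$ or $V_d$.

For part 3, the formula for $\psi$ shows that it has a kink at $\lambda>0$ exactly when $L^*$ has a piece of slope $-\lambda$. The only other piece is the final flat one. Part 1 bounds the slopes of the pieces in $\mathcal B$, and under the stated conditions every piece overlaps $\mathcal B$.

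For part 4, a kink of the combination is a kink of some $U_1(s;\cdot)$. Kinks of concave functions cannot cancel in a positive combination. ∎

*Proof of Proposition 1.* Put $g_k=f_k+\beta L^*$. By Lemma 1, Algorithm 1 uses subgradients of $g_k$ of size at most $G$. As in [17], strong convexity and nonexpansiveness of projection give, for $b\in\mathcal B$,

$$g_k(b_k)-g_k(b)\le\frac{\theta(k-1)}2(b_k-b)^2-\frac{\theta k}2(b_{k+1}-b)^2+\frac{G^2}{2\theta k}.$$

Sum over $k$. The first claim follows from $b_1\le T$, $|b_{k+1}-b_k|\le G/(\theta k)$ and $L^*\le H\le L^*+\epsilon T$.

For Algorithm 2, let $b$ be the left endpoint of a piece. One LP finds $L^*(b)$. A second, over the optimal dual face, finds the smallest multiplier $\lambda$ at $b$. Consider the constraints

$$b\le b'\le T,\qquad V_d(\pi)\le b',\qquad V_l(\pi)\le L^*(b)-\lambda(b'-b).$$

They are linear in $b'$ and the occupancy measure. They hold exactly when $b'$ lies on this piece and $\pi$ is a best response to $b'$. A third LP therefore finds the right endpoint, and one LP minimizes $H$ on any subinterval of the piece. The pieces and cells cut $\mathcal B$ into at most $N+K$ intervals, which gives the LP count. Kinks of $L^*$ are values of deterministic policies, so for rational data all these LPs have polynomial size.

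Replacing the best fixed budget by the minimizer in its cell costs at most $K\cdot FT/K$. For $K$ experts and $K$ rounds of oblivious losses in $[0,1]$, Shrinking Dartboard has expected regret and expected number of switches $O(\sqrt{K\log K})$ [18]. Here the losses in a round span at most $(F+2\beta)T$, and each move costs at most $\alpha T^2$. Rescaling proves the claim. ∎

## Appendix B: Proof of Theorem 1

Let $m=S(A-1)+1$.

*Upper bound.* On an interval where every $U_{t+1}(s;\cdot)$ is affine, each $U_t(s;\cdot)$ is a minimum of $A$ lines. The interval therefore splits into at most $m$ intervals on which every $U_t(s;\cdot)$ is affine. By induction, $\psi$ has at most $m^T$ pieces. Apply Lemma 1(3).

*Lower bound.* Define

$$Z(y)=y+2\sum_{i=1}^{m-1}(-1)^i[y-i]^+.$$

It maps each interval $[i-1,i]$, $1\le i\le m$, onto $[0,1]$, with alternating slopes $\pm1$.

Partition $\{1,\dots,m-1\}$ into sets $I_s$ of size $A-1$, one per state, each containing numbers of a single parity. This is possible when $S$ is even or $A=2$. Let $\mathcal S^+$ be the states holding odd numbers and $\mathcal S^-$ the others. For $s\in\mathcal S^\pm$, put

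$$v(s)=\pm\frac1{|\mathcal S^\pm|},\qquad\varphi_s(y)=y\,\mathbf 1\{s\in\mathcal S^+\}-2|\mathcal S^\pm|\sum_{i\in I_s}[y-i]^+.$$

Then $\sum_sv(s)=0$ and $\sum_sv(s)\varphi_s=Z$. Each $\varphi_s$ is concave with $A$ pieces, so $\varphi_s(y)=\min_a(c_{s,a}+k_{s,a}y)$, with $c_{s,a}\ge0$.

Take $\nu=\mathbf u$ and $\rho_t=(\kappa/m)^{T+1-t}$, and define

$$P_t(\cdot|s,a)=\mathbf u+\kappa k_{s,a}v,\qquad l_t(s,a)=\kappa\rho_{t+1}c_{s,a},\qquad d_t(s,a)=\mathbf 1\{t=T\}\big(\tfrac12+\kappa k_{s,a}\big).$$

For small $\kappa>0$ these are valid data, and every policy has $V_d<1$.

Set $y_{T+1}=\lambda$ and $y_t=mZ(y_{t+1})$. We claim that $\langle v,U_t\rangle=\rho_ty_t$ for $t\le T$. Up to a term independent of $(s,a)$,

$$Q_t(s,a;\lambda)=\kappa\rho_{t+1}(c_{s,a}+k_{s,a}y_{t+1}).$$

This holds by definition for $t=T$, and by the claim at $t+1$ otherwise. Minimizing over $a$ and pairing with $v$ gives $\langle v,U_t\rangle=\kappa\rho_{t+1}Z(y_{t+1})=\rho_ty_t$, as claimed.

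The function $y_1$ is the $T$-fold iterate of $mZ$, so it has $m^T-1$ kinks in $(0,m)$. Choose $B_0$ just above $b_{\min}$. Lemma 1(3) and (4) give $N\ge m^T$. ∎

## Appendix C: Proof of Theorem 2

For $\lambda>0$, write $\mu=1/\lambda$ and $W_t(s;\mu)=\mu U_t(s;1/\mu)$. This is the value function for the stage cost $\mu l_t+d_t$. The change of variables preserves kinks.

### A. Unit Allocation

Extend $c_t$ by $+\infty$ to the integers outside the action set. Then

$$W_t(s)=\mu h_t(s)+M(s),\qquad M(s)=\min_{y\in\mathbb Z}\{c_t(s-y)+E(y)\},$$

where $E(y)=\mathbb E\,W_{t+1}(\min\{S_{\max},[y+\xi_t]^+\})$. Let primes denote the same objects at some $\mu'>\mu$. We show by backward induction that $W_t'-W_t$ is nondecreasing in $s$.

The induction hypothesis makes $E'-E$ nondecreasing. Since $h_t$ is nondecreasing, it suffices to prove

$$M'(s)+M(s+1)\le M'(s+1)+M(s).\tag{1}$$

Let $y'$ attain $M'(s+1)$, and let $y$ attain $M(s)$.

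- If $y'\ge y$, use $y$ in $M'(s)$ and $y'$ in $M(s+1)$. The consumption terms are unchanged, and $E'(y)+E(y')\le E'(y')+E(y)$.
- If $y'<y$, use $y'$ in $M'(s)$ and $y$ in $M(s+1)$. The continuation terms are unchanged, and convexity gives $c_t(s-y')+c_t(s+1-y)\le c_t(s+1-y')+c_t(s-y)$.

This proves (1). Since $(E'-E)(s-a)$ is nonincreasing in $a$, the largest greedy action at each $(t,s)$ is nondecreasing in $\mu$. The resulting policies form a chain in $\{0,\dots,A-1\}^{ST}$, which has at most $S(A-1)T+1$ members. Every piece of $\psi$ is the line of one of them, proving (a).

### B. Paired Allocation

Let $x_t(\mu)=W_t(1;\mu)-W_t(0;\mu)$. We use three kinds of slots.

*Deadline slot.* Here $c_t=0$, $h_t>0$ and $\xi_t\equiv3$. The next state is $1$ whatever happens, so $x_t=\mu h_t$. In slot $T$, any arrival law gives the same value.

*Fold slot.* Here $h_t=0$ and $\xi_t$ is uniform on $\{0,1\}$. Serving empties the buffer, and idling leaves it full with probability $(1+s)/2$. Thus

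$$x_t=\min\{x_{t+1},c_t\}-\min\{x_{t+1}/2,c_t\}.\tag{2}$$

This map is $\frac12$-Lipschitz on $\mathbb R$. For $x_{t+1}\ge0$, it equals $\frac12[c_t-|x_{t+1}-c_t|]^+$.

*Copy slot.* Here $h_t=0$ and $\xi_t$ is uniform on $\{0,2\}$. The next state is $1$ with probability $s/2$ after serving and $(1+s)/2$ after idling. Thus $x_t=x_{t+1}/2$. In both states, serving is strictly better if $c_t<x_{t+1}/2$, and idling is strictly better if $c_t>x_{t+1}/2$.

**Lemma 2 (Folding).** *Let $r_1,\dots,r_n>0$ satisfy $r_i\ge\sum_{j>i}r_j$ and $R=\sum_ir_i<1$. Put*

$$\Gamma=\Big\{1+\sum_i\omega_ir_i:\omega\in\{\pm1\}^n\Big\},\qquad C_i=1-\sum_{j<i}r_j.$$

*Precede a deadline slot of weight $h=1$ by $n+1$ fold slots. Give the $i$-th of them, counted backward, the price $2^{1-i}C_i$. Then, at the earliest of these slots,*

$$x(\mu)=2^{-(n+1)}\big[1-R-\operatorname{dist}(\mu,\Gamma)\big]^+.$$

*Proof.* Let $z_i$ be $2^i$ times the value of $x$ at the $i$-th fold slot, and let $z_0=\mu$. By (2), $z_i=[C_i-|z_{i-1}-C_i|]^+$.

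Put $\phi_1=|\mu-1|$ and $\phi_{i+1}=|\phi_i-r_i|$. We claim that $z_i=[C_i-\phi_i]^+$, which holds for $i=1$. If $\phi_i\le C_i$, then $z_i-C_{i+1}=r_i-\phi_i$, giving the claim at $i+1$. Otherwise $z_i=z_{i+1}=0$ and $\phi_{i+1}>C_{i+1}$, giving it again.

Let $\Sigma_i$ be the set of signed sums of $r_i,\dots,r_n$, with $\Sigma_{n+1}=\{0\}$. It is the union of $r_i+\Sigma_{i+1}\subset[0,\infty)$ and the negative of that set. Hence $\operatorname{dist}(\phi_i,\Sigma_i)=\operatorname{dist}(\phi_{i+1},\Sigma_{i+1})$. It follows that $\operatorname{dist}(\mu,\Gamma)=\operatorname{dist}(\phi_1,\Sigma_1)=\phi_{n+1}$. ∎

To prove (b), take $n=T-2$, $r_i=2^{-i-1}$ and $\nu=\mathbf u$. Then $R<\frac12$, and $\Gamma\subset(\frac12,\frac32)$ consists of $2^n$ points with spacing $2^{-n}$. The function $x_1$ has kinks at these points, at the $2^n-1$ midpoints, and at $\mu=2$. By Lemma 1(4), $\psi$ has at least $2^{T-1}$ kinks.

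Here $b_{\min}=0$ and $V_d<2$. Every fold price exceeds $2^{1-T}$. Under a deterministic policy, all state probabilities are multiples of $2^{-T}$. The first kink of $L^*$ therefore exceeds $4^{-T}$. With $B_0=4^{-T}$, Lemma 1(3) gives $N>2^{T-1}$. ∎

## Appendix D: Proof of Theorem 3

PARTITION asks whether positive integers $w_1,\dots,w_n$ admit signs $\omega\in\{\pm1\}^n$ with $\langle\omega,w\rangle=0$. It is NP-complete.

*Step 1 (Sets).* Let $J=\lceil8/\eta\rceil$. Let $X$ be the least power of two with $X\ge2J\sum_iw_i$, and put $\delta=2^{-n-1}/X$. For $j=1,\dots,J$, define

$$r_{j,i}=\delta\,(2^{n-i}X+jw_i).$$

For each $j$, these numbers satisfy the hypotheses of Lemma 2, with sum $R_j<\frac12$. The corresponding set $\Gamma_j\subset(\frac12,\frac32)$ consists of the points

$$1+\delta\Big(X\sum_i\omega_i2^{n-i}+j\langle\omega,w\rangle\Big).$$

If a partition exists, it gives a point $\mu^*$ common to all the $\Gamma_j$.

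Suppose that none exists. For different sign vectors, the first terms in the parentheses differ by at least $2X$, and the second terms by at most $X$. For equal sign vectors and different $j$, the second terms differ by at least $1$. So the sets $\Gamma_j$ are pairwise at distance at least $\delta$.

*Step 2 (Queue).* Let $M=Y^2$, where the integer $Y$ is chosen in Step 5. Start in state $1$ and concatenate the following blocks.

- For each $j$, a *test block* has $M$ copy slots followed by the $n+2$ slots of Lemma 2 for $\Gamma_j$. The $i$-th copy slot, counted backward, has price $2^{-(n+i+1)}(1-R_j-\delta/4)$.
- One *anchor block* has a fold slot of price $\frac12$ followed by a deadline slot of weight $1$.
- Each of $JY$ *sink blocks* has a fold slot of price $1$ followed by a deadline slot of weight $\frac12$.

Every block starts in state $1$ regardless of earlier actions, so greedy decisions are made block by block. The horizon is $T=JM+T_0$, where $T_0=J(n+2)+2+2JY$ counts the non-copy slots. We have $b_{\min}=0$ and set $B_0=\frac12$.

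By Lemma 2 and the copy rule, every $(1/\mu)$-greedy policy behaves as follows in test block $j$.

- If $\operatorname{dist}(\mu,\Gamma_j)<\delta/4$, it serves in every copy slot. The probability of a full buffer halves each time, so these slots contribute at most $2$ to $V_e$.
- If $\operatorname{dist}(\mu,\Gamma_j)>\delta/4$, it idles in every copy slot. The buffer stays full, so these slots contribute $M$ to $V_e$.

*Step 3 (A partition exists).* Let $\pi^*$ be $(1/\mu^*)$-greedy, and put $b^*=V_d(\pi^*)$. Since $\frac12<\mu^*<\frac32$, this policy serves in the anchor's fold slot and idles in the fold slot of each sink. The prices in a test block sum to at most $2$. Hence $\frac12\le b^*\le2J+1$, and $b^*\in\mathcal B$.

By Lemma 1(2), every best response to $b^*$ is $(1/\mu^*)$-greedy. It therefore satisfies

$$(b^*)^2+V_l+\epsilon V_e\le(2J+1)^2+2J+2T_0.\tag{3}$$

*Step 4 (No partition exists).* Fix $b\in\mathcal B$, a multiplier $\lambda$ at $b$, and a best response. By Lemma 1(1), that response is $\lambda$-greedy.

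If $\lambda>0$, then $1/\lambda$ is within $\delta/4$ of at most one $\Gamma_j$, so $V_e\ge(J-1)M$. If $\lambda=0$, the response minimizes $V_l$ and must serve in every sink, so $b^2\ge(JY)^2=J^2M$. In both cases,

$$b^2+V_l+\epsilon V_e\ge\epsilon(J-1)M.\tag{4}$$

*Step 5 (Gap).* The right side of (3) is linear in $Y$, whereas $T\ge JY^2$. Choose a polynomially bounded $Y$ that makes it at most $\eta\epsilon T/4$. Then $T_0\le\eta T/8$, and

$$\epsilon(J-1)M\ge(1-\eta/8)^2\epsilon T\ge(1-\eta/4)\epsilon T.$$

All data have polynomially many bits. This proves (a), under every tie-breaking rule.

*Step 6 (Regret).* Run the supposed algorithm for a polynomial number $K$ of episodes, chosen so that $\mathrm{poly}(\ell)K^{-c}\le\eta\epsilon T/4$. Compute the average $\bar C$ of $b_k^2+H(b_k)$ by linear programming, and accept if $\bar C<(1-\eta/4)\epsilon T$.

Without a partition, we never accept. With one, $\mathbb E\bar C\le(1-\eta/2)\epsilon T$. Since $\bar C\ge0$, Markov's inequality gives acceptance probability at least $\eta/4$. Repetition places PARTITION in RP. ∎

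## Appendix E: Proof of Theorem 4

Use states $0,1,2$, actions $0,1$ and $\nu=\mathbf u$. Let $v_1=(-1,1,0)$, $v_2=(-1,0,1)$ and $\kappa=1/15$. Put

$$\rho_t=U_t(2)-U_t(0),\qquad y_t=\frac{U_t(1)-U_t(0)}{\rho_t}.$$

For $k_a,c_a\in\{0,\pm\frac12,\pm1,\pm2\}$, an *arithmetic slot* has zero loss, zero consumption, and transitions

$$P(\cdot|0,a)=\mathbf u,\qquad P(\cdot|1,a)=\mathbf u+\kappa(k_av_1+c_av_2),\qquad P(\cdot|2,a)=\mathbf u+\kappa v_2.$$

All these probabilities are positive multiples of $1/30$. If $\rho_{t+1}>0$, the Bellman equation gives

$$\rho_t=\kappa\rho_{t+1},\qquad y_t=\min_a(k_ay_{t+1}+c_a).\tag{5}$$

*Part (a).* Use the map $y\mapsto\min\{2y,2-2y\}$ in every slot. First allow a terminal loss $\mathbf 1\{s_{T+1}=2\}$ and a terminal consumption $\mathbf 1\{s_{T+1}=1\}$. Then $\rho_{T+1}=1$ and $y_{T+1}=\lambda$. By (5), $U_1(1)-U_1(0)=\kappa^Ty_1$ has $2^T-1$ kinks in $(0,1)$. The argument of Lemma 1(4) makes them kinks of $\psi$.

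Now use potential shaping [20] to replace the terminal costs by the stationary costs

$$l(s,a)=\tfrac12\big(1+P(2|s,a)-\mathbf 1\{s=2\}\big),\qquad d(s,a)=\tfrac12\big(1+P(1|s,a)-\mathbf 1\{s=1\}\big).$$

These lie in $(0,1)$. Their expected sums telescope, so the new $\psi$ is half the old one plus an affine function. Lemma 1(3) gives $N\ge2^T$ for $B_0$ just above $b_{\min}$.

*Part (b).* We rebuild the blocks of Appendix D, with $\lambda$ in the role of $\mu$. The last slot of each block moves to a uniform state, so the blocks again decouple.

A test block ends with a slot having $l=\mathbf 1\{s=2\}$ and $d=\mathbf 1\{s=1\}$. There $\rho=1$ and $y=\lambda$. By (5), earlier slots can apply any of the maps

$$y\mapsto y-1,\quad-y,\quad-|y|,\quad y/2,\quad2y,\quad2y-1.$$

To subtract a binary fraction $0.p_1\cdots p_L$, apply $y\mapsto2y-p_i$ for $i=1,\dots,L$, and then halve $L$ times. Since $\delta$ is a power of two, $O(n\log(1/\delta))$ slots can carry out the recursion for $\phi_i$ in Lemma 2 and produce

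$$y=\operatorname{dist}(\lambda,\Gamma_j)-\delta/4.$$

Before them place $M$ copy slots. Each is the arithmetic slot for $y\mapsto y$, with $\kappa av_1$ added to every row $P(\cdot|s,a)$. This adds the same amount to all three values, so $y$ is unchanged. In every state, action $1$ is strictly better if $y<0$, and action $0$ is strictly better if $y>0$. Set $e=1-a$ in copy slots and $e=0$ elsewhere. The copy slots then contribute $0$ or $M$ to $V_e$ in the two respective cases.

The anchor is one slot offering $(l,d)=(1,0)$ or $(0,\frac12)$. Each sink is one slot offering $(\frac12,0)$ or $(0,1)$. For $\lambda\in(\frac12,\frac32)$, a greedy policy spends in the anchor and in no sink, so its consumption lies in $[b_{\min}+\frac12,J+\frac12]$. For $\lambda=0$, it spends in every sink.

Compute $b_{\min}$ by backward induction, and take $B_0$ to be a multiple of $1/30$ in $[b_{\min}+\frac14,b_{\min}+\frac12]$. Inequalities (3) and (4) now hold with $T_0=O(Jn\log(1/\delta)+JY)$. Steps 5 and 6 apply unchanged. ∎

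## Appendix F: Proof of Theorem 5

**Lemma 3 (Random level crossings).** *Let $D=\varphi_1-\varphi_2$, where each $\varphi_i$ is a minimum of finitely many lines with slopes and intercepts in $[0,T]$. If $\zeta$ has density at most $1/\sigma$, then*

$$\mathbb E\,\#\{\lambda\in[0,2^{q-1}]:D(\lambda)=\zeta\}\le q+\sqrt{8qT/\sigma}.$$

*Proof.* Let $\tau$ be the measure on $(0,\infty)$ whose mass at $\lambda$ is the total drop in slope of $\varphi_1$ and $\varphi_2$ there. When a slope drops by $z$ at $\lambda$, the intercept rises by $\lambda z$. Slopes and intercepts are monotone and stay in $[0,T]$, so

$$\int(1+\lambda)\,d\tau\le4T.\tag{6}$$

Fix one of the $q$ intervals $I=[0,1],[1,2],[2,4],\dots$, and let $I^\circ$ be its interior. Whenever two consecutive nonflat pieces of $D$ on $I$ have slopes of opposite signs, cut $I$ at the right end of the first. Then $D$ is monotone on each resulting closed subinterval $I'$. Almost surely, $\zeta$ is not the value of a flat piece, so each $I'$ contains at most one solution. In particular, if there is no cut, $I$ contains at most one solution.

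Otherwise, every $I'$ has an endpoint at which $0$ lies between the one-sided derivatives of $D$. Hence $|D'|\le\tau(I'\cap I^\circ)$ on $I'$. The probability that $I'$ contains a solution is at most

$$\min\Big\{1,\frac{|I'|\,\tau(I'\cap I^\circ)}\sigma\Big\}\le\sqrt{\frac{|I'|\,\tau(I'\cap I^\circ)}\sigma}.$$

Each point belongs to at most two subintervals. By Cauchy–Schwarz, the expected number of solutions in $I$ is, in either case, at most $1+\sqrt{2|I|\tau(I^\circ)/\sigma}$.

Finally, $|I|\le1+\lambda$ for $\lambda\in I$, so (6) gives $\sum_I|I|\tau(I^\circ)\le4T$. A second application of Cauchy–Schwarz finishes the proof. ∎

*Part (a).* Suppose that at some $\lambda$ every $(t,s)$ has a unique greedy action. By continuity, the same policy is greedy nearby, so $\psi$ has no kink at $\lambda$. Consequently, every kink solves $D_{t,s,a}(\lambda)=-l_t(s,a)$ for at least two triples $(t,s,a)$, where

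$$D_{t,s,a}(\lambda)=\big[Q_t(s,a;\lambda)-l_t(s,a)\big]-\min_{a'\ne a}Q_t(s,a';\lambda).$$

This function has the form required by Lemma 3 and does not depend on $l_t(s,a)$. Condition on all other loss entries and apply the lemma. Since $2^{q-1}\ge T/\gamma$, Lemma 1(3) gives

$$\mathbb EN\le1+\tfrac12SAT\big(q+\sqrt{8qT/\sigma}\big).$$

*Part (b).* Let $T$ be the largest integer with $12\sigma\,4^{T-1}<1$. Then $3\le T\le\log_4(1/\sigma)$ and $2^{T-1}\ge1/(7\sqrt\sigma)$. Take the queue of Theorem 2(b), and let $\tilde x_t$ be its value difference after perturbation.

Each Bellman step differs from the unperturbed step by at most $2\mu\sigma$, and the map (2) is $\frac12$-Lipschitz. Hence, for $\mu\le\frac32$,

$$|\tilde x_1(\mu)-x_1(\mu)|\le4\mu\sigma\le6\sigma.$$

Along the $2^{T-1}-1$ points formed by $\Gamma$ and its midpoints, $x_1$ alternately falls and rises by $4^{-(T-1)}>12\sigma$. So $\tilde x_1$ also alternates, and it has at least $2^{T-1}-3$ kinks. The bound on the first kink of $L^*$ in Appendix C does not depend on the loss. Lemma 1(3) and (4) therefore give

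$$N\ge2^{T-1}-2\ge\frac1{7\sqrt\sigma}-2.\qquad∎$$
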